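# PairVote and ExpVote: Rate-Optimal One-Bit Recovery of RMS-Normalized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers divide a momentum by a root mean square (RMS). AdaSignSGD estimates this ratio from one sign per worker, but its RMS guarantee requires identical Gaussian workers and contains a clipping bias. We show that signs, and all other threshold messages, have minimax absolute error $(1+o(1))/(8\log N)$ with $N$ Gaussian workers. We then introduce PairVote, which uses one bit per worker in one round and has mean squared error at most $7\pi/(4N)$ for every mean and variance. With one feedback bit, it attains the exact asymptotic minimax value $\pi/(2N)$. A second protocol, ExpVote, removes the Gaussian and homogeneity assumptions. If the normalized momenta have upper-tail exponent $p>2$ and their log-magnitudes have lower-tail exponent $\alpha>0$, its error is of order
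$$N^{-\min\{1/2,\ (1-2/p)(\alpha+1)/(\alpha+2)\}},$$
with an extra factor $\log N$ when the two exponents coincide. A matching lower bound holds for every one-round, one-bit protocol. Neither protocol uses any information about the scale of the momenta.

## 1 Introduction

Majority-vote training reduces each worker's message to one bit per coordinate (Bernstein et al., 2019). AdaSignSGD (Anonymous, 2027) also extracts a step size from these bits. Its analysis fixes one coordinate and models the worker momenta and the desired update as

$$m^{(1)},\dots,m^{(N)}\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu,\sigma^2),\qquad u^\star=\frac{\mu}{\sqrt{\mu^2+\sigma^2}}=a(\mu/\sigma),\qquad a(z):=\frac z{\sqrt{1+z^2}}.\tag{1}$$

Let $\Phi$ and $\varphi$ be the standard-normal CDF and density. AdaSignSGD clips the majority fraction to $[\frac12+\epsilon_p,1-\epsilon_p]$, applies $a\circ\Phi^{-1}$, and attaches the majority sign. Its main theorem states that

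$$\mathbb E|\widehat u-u^\star|\le|a(S_{\epsilon_p})-a(S)|+\frac{K_{\epsilon_p}}{2\sqrt N}+2a(S_{\epsilon_p})e^{-2N(\Phi(S)-1/2)^2}.\tag{2}$$

Here $S=|\mu|/\sigma$ is the signal-to-noise ratio (SNR), $S_{\epsilon_p}$ is its clipped version, and $K_{\epsilon_p}=1/\varphi(\Phi^{-1}(1-\epsilon_p))$.

This guarantee has two limitations. Reducing the bias inflates the second term: at the commonly selected value $\epsilon_p=10^{-4}$, that term exceeds $1200/\sqrt N$. In addition, the same paper finds that training workers are conditionally non-identical, and it proves that their signs cannot identify the pooled RMS update. We therefore ask: *how accurately can one bit per worker recover the RMS-normalized update when the scale is unknown and the workers may differ?*

**Our approach.** The target depends only on signs and ratios of momenta, so we use messages that are periodic in $\log|m|$. PairVote gives two workers the same random wave and counts how often their bits agree. ExpVote asks each worker whether the binary exponent of its momentum lies in a random periodic set.

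> **Algorithm 1. PairVote for one coordinate**
>
> **Require:** $N$ divisible by four; the function $H$ in (4).
>
> 1. Each of $N/2$ workers sends $\operatorname{sgn}(m)$. Let $\widehat s$ be the average.
> 2. The other workers form $N/4$ pairs. Each pair draws independent variables $\omega$ with density $\frac12\operatorname{sech}(\pi\omega/2)$, $\phi\sim\mathrm{Unif}[0,2\pi]$, and $U\sim\mathrm{Unif}[-1,1]$.
> 3. In a pair holding $m$ and $m'$, the two workers send, respectively,
> $$B=\operatorname{sgn}(m)\operatorname{sgn}\big(\cos(\omega\log|m|+\phi)\big),$$
> $$B'=\operatorname{sgn}(m')\operatorname{sgn}\big(\cos(\omega\log|m'|+\phi)-U\big).$$
> Let $\widehat g$ be the average of $BB'$ over pairs.
> 4. **Return** $\widehat u=H^{-1}\big(\operatorname{clip}(\widehat s\,(1+\tfrac\pi4\widehat g),-\tfrac32,\tfrac32)\big)$.

We make three contributions. First, we determine the best uniform error available from signs or thresholds, including its leading constant (Proposition 1). Second, at the same one bit per worker, we replace all of (2) by $2.35/\sqrt N$, and we find the exact minimax constant for sequential protocols (Theorem 1). Uniform accuracy $\delta$ then takes $O(\delta^{-2})$ workers, whereas thresholds require $\exp((1+o(1))/(8\delta))$. Third, we determine the one-round minimax rate for non-Gaussian, non-identical workers over a two-parameter family of tail classes (Theorem 2).

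## 2 Related Work

**Sign aggregation.** Balles & Hennig (2018) relate Adam-style scaling to SNR and sign reliability. Anonymous (2027) formulates the recovery problem studied here, and (2) is the closest earlier guarantee we know.

**Parametric one-bit estimation.** Kipnis & Duchi (2017; 2022) obtain the factor $\pi/2$ for adaptive Gaussian mean estimation with known variance. The lower bound in Theorem 1(b) is their Fisher-information argument applied to $u^\star$. Kumar & Vatedka (2025) handle unknown mean and variance with a pilot batch followed by feedback, a design we also use. Their upper bounds are asymptotic at fixed parameters, and Proposition 1 shows that their threshold messages cannot give a uniform polynomial rate for $u^\star$. Cai & Wei (2022) allow unknown variance, but assume a bounded mean and a known lower bound on the scale.

**Nonparametric one-bit estimation.** Lau & Scarlett (2026a) give optimal sequential rates for a mean under moment bounds, including a logarithmic loss at the critical moment. Miao (2026) and Lau & Scarlett (2026b) attain these rates without interaction. These results require known bounds on location and scale. ExpVote borrows their idea of localizing only at the decoder. From Lau & Scarlett (2026b), it also takes random-union queries and the device of discarding and reweighting queries that meet the bulk of the distribution. Related group tests appear in Chen et al. (2021). Our additions are the treatment of unbounded scale, the choice of query density from both tails, and a matching lower bound based on run lengths.

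**Periodic features.** PairVote uses random Fourier features (Rahimi & Recht, 2007) of a logarithm. This representation of homogeneous kernels, including the hyperbolic-secant spectrum, appears in Vedaldi & Zisserman (2010). Pairing a square wave with a cosine is due to Schellekens & Jacques (2020). We show that one such kernel, combined with a sign count, determines $u^\star$ through a uniformly Lipschitz map.

## 3 Motivation: Threshold Votes Saturate

A protocol has public randomness $\Omega$, independent of the momenta. Any private coins can be included in $\Omega$. In a *sequential* protocol, worker $n$ sends one bit determined by $m^{(n)}$, $\Omega$, and the earlier bits. In a *one-round* protocol, the bit does not depend on earlier bits. The decoder sees $\Omega$ and all $N$ bits.

A *threshold protocol* is a sequential protocol in which, for each $\Omega$ and history, the inputs producing a given bit form a finite union of intervals. The number of intervals is unrestricted.

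**Proposition 1 (Exact threshold barrier).** *Under (1),*

$$\inf_{\text{threshold protocols}}\ \sup_{\mu\in\mathbb R,\ \sigma>0}\mathbb E|\widehat u-u^\star|=\frac{1+o(1)}{8\log N}.$$

*The AdaSignSGD estimator with $\epsilon_p=N^{-2}$ attains this value.*

Sign votes become unanimous near $S=\sqrt{2\log N}$, where $|u^\star|$ is still about $1/(4\log N)$ away from one. Other thresholds do not help, because a sufficiently large scale makes all of them act like zero. The ratio of two momenta, however, remains informative after their signs agree.

## 4 PairVote: Adaptive Updates from Two Counts

### 4.1 From Pair Agreement to the Update

For $u\in(-1,1)$, put $z=u/\sqrt{1-u^2}$ and $\lambda=z^2$. Define

$$s(u)=2\Phi(z)-1,\qquad G(u)=1-\frac{1-e^{-\lambda}}{\lambda},\tag{3}$$

$$H(u)=s(u)\big(1+\tfrac12G(u)\big),\tag{4}$$

extended continuously to $u\in\{0,\pm1\}$. Appendix A.1 shows that $\widehat s(1+\frac\pi4\widehat g)$ is unbiased for $H(u^\star)$ and that $H'\ge\sqrt{2/\pi}$. Thus $H$ maps $[-1,1]$ bijectively onto $[-\frac32,\frac32]$. The decoder is a table indexed by the number of positive signs and the number of agreeing pairs.

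### 4.2 Uniform Recovery under the Gaussian Model

**Theorem 1 (Uniform finite-worker recovery).** *Assume (1).*

*(a) For every $N$ divisible by four, every $\mu\in\mathbb R$, and every $\sigma>0$, PairVote satisfies*

$$\mathbb E|\widehat u-u^\star|^2\le\frac{7\pi}{4N},\qquad\text{and hence}\qquad\mathbb E|\widehat u-u^\star|\le\frac{2.35}{\sqrt N}.\tag{5}$$

*(b) As $N\to\infty$,*

$$\inf_{\text{sequential protocols}}\ \sup_{\mu\in\mathbb R,\ \sigma>0}\mathbb E|\widehat u-u^\star|^2=\frac{\pi/2+o(1)}{N}.$$

*Two batches of workers and one feedback bit suffice to attain this value.*

For other $N\ge4$, part (a) applies after ignoring at most three workers. For every $\epsilon_p\le0.1$, the absolute-error bound in (5) is smaller than the middle term of (2) alone.

**Remark 1 (Optimization).** Corollary 3 of Anonymous (2027), in its general-reference form, has stationarity floor $\overline B/\kappa^2$. Here $\overline B$ bounds the conditional squared update error and $\kappa$ is the reference's gradient-alignment constant. Under that paper's conditional Gaussian model in dimension $d$, (5) supplies $\overline B=7\pi d/(4N)$ for the unclipped RMS reference, with no lower bound on the coordinate SNRs.

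## 5 ExpVote: Recovery beyond Identical Gaussian Workers

### 5.1 Scale-Free Tail Classes

For a law $P$ with $r^2:=\int x^2\,dP\in(0,\infty)$, let $u(P)=r^{-1}\int x\,dP$. Fix $p>2$, $\alpha>0$, and $A\ge2$. The class $\mathcal P(p,\alpha,A)$ consists of the laws satisfying

$$P(|x|\ge rt)\le At^{-p},\qquad P(0<|x|\le r2^{-t})\le At^{-\alpha}\qquad(t\ge1).\tag{6}$$

The class is invariant under rescaling and allows an atom at zero. Let the workers be independent with arbitrary laws $P_1,\dots,P_N$. We impose (6) only on their pooled law $\overline P=N^{-1}\sum_nP_n$, and the target is $u(\overline P)$.

### 5.2 From Exponent Tests to the Update

Set

$$\tau=\frac{p\alpha}{\alpha+1},\qquad K=\Big\lfloor\frac{\log_2N}{2p-\tau}\Big\rfloor,\qquad J=\lceil\log_2N\rceil,\qquad Q=\lceil N^{2/\alpha}\rceil+8N,$$

and, for $0\le\ell\le K$,

$$\Sigma=\sum_{k=0}^K2^{(2-\tau/2)k},\qquad\gamma_\ell=\frac{2^{(2-\tau/2)\ell}}{\Sigma},\qquad L_\ell=\lceil2^{1+(p-\tau)\ell}\rceil,\qquad q_\ell=\frac1{L_\ell}.$$

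For $x\ne0$, let $e(x)=\lceil\log_2|x|\rceil$ and $y=x2^{-e(x)}$. Define four tasks, indexed by $\nu\in\{0,+,-,\mathrm{sq}\}$, through the $[0,1]$-valued functions

$$\psi_0(x)=1,\qquad\psi_\pm(x)=\max\{\pm y,0\},\qquad\psi_{\mathrm{sq}}(x)=y^2.$$

**Encoding.** Independently for each worker, draw a uniform task $\nu_n$, a level $\ell_n\sim\gamma$, and $U_n\sim\mathrm{Unif}[0,1]$. Draw $T_n\subseteq\mathbb Z_Q$ by including each residue independently with probability $q_{\ell_n}$. The worker sends

$$B_n=\mathbb I\big[m^{(n)}\ne0,\quad e(m^{(n)})\bmod Q\in T_n,\quad U_n\le\psi_{\nu_n}(m^{(n)})\big].$$

**Decoding.** For a residue $b$ and a set $W\subseteq\mathbb Z_Q\setminus\{b\}$, let $Z(\nu,\ell,b,W)=N^{-1}\sum_nZ_n$, where

$$Z_n=\frac{4\,\mathbb I[\nu_n=\nu,\ \ell_n=\ell]}{\gamma_\ell}\;B_n\;\frac{\mathbb I[b\in T_n]-q_\ell}{q_\ell(1-q_\ell)}\;\frac{\mathbb I[T_n\cap W=\varnothing]}{(1-q_\ell)^{|W|}}.\tag{7}$$

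For each possible anchor $b\in\mathbb Z_Q$, define

$$\widehat w^{\nu}_k(b)=\begin{cases}Z(\nu,0,b+k,\varnothing),&-J\le k\le0,\\ Z\big(\nu,k,b+k,\{b+i:|i|\le L_k,\ i\ne k\}\big),&1\le k\le K,\end{cases}$$

$$\widehat M_1(b)=\sum_{k=-J}^K2^k\big(\widehat w^+_k(b)-\widehat w^-_k(b)\big),\qquad\widehat M_2(b)=\sum_{k=-J}^K4^k\,\widehat w^{\mathrm{sq}}_k(b).$$

Let $\widehat u(b)=\operatorname{clip}(\widehat M_1(b)/\widehat M_2(b)^{1/2},-1,1)$ if $\widehat M_2(b)>0$, and let $\widehat u(b)=0$ otherwise. ExpVote returns $\widehat u(\widehat b)$, where $\widehat b$ maximizes $\widehat w^0_0(b)$. The decoder locates the exponent only modulo $Q$. This suffices because the remaining scale factor cancels in the ratio.

### 5.3 The Minimax Rate

Define

$$\rho_N=\begin{cases}N^{-1/2},&\tau>4,\\ N^{-1/2}\log N,&\tau=4,\\ N^{-(1-2/p)(\alpha+1)/(\alpha+2)},&\tau<4.\end{cases}$$

**Theorem 2 (Optimal recovery for general workers).** *There are positive constants $c,C,N_0$, depending only on $(p,\alpha,A)$, such that the following hold for $N\ge N_0$.*

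*(a) For independent workers with $\overline P\in\mathcal P(p,\alpha,A)$, ExpVote satisfies*

$$\big(\mathbb E|\widehat u-u(\overline P)|^2\big)^{1/2}\le C\rho_N.$$

*(b) For every one-round protocol, there is $P\in\mathcal P(p,\alpha,A)$ such that i.i.d. workers with law $P$ give*

$$\mathbb E|\widehat u-u(P)|\ge c\rho_N.$$

With full-precision messages, empirical moments give error $O(N^{-1/2})$ whenever $p>4$. One-round, one-bit protocols attain this rate exactly when $4/p+1/(\alpha+1)<1$. Tiny momenta contribute little to the target, but they trigger the same tests that must detect rare large momenta.

**Corollary 1 (Pooled and full-value updates).** *For sufficiently large $N$, the following hold.*

*(a) Let $m^{(n)}\sim\mathcal N(\mu_n,\sigma_n^2)$ be independent, with the numbers $\mu_n^2+\sigma_n^2$ within a factor $\Gamma$ of each other. ExpVote with $(p,\alpha)=(8,2)$ estimates*

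$$\frac{N^{-1}\sum_n\mu_n}{\sqrt{N^{-1}\sum_n(\mu_n^2+\sigma_n^2)}}$$

*with root mean squared error at most $C_\Gamma/\sqrt N$.*

*(b) Let the momenta have any joint law. Conditional on any realization whose empirical law satisfies (6), ExpVote estimates*

$$\frac{N^{-1}\sum_nm^{(n)}}{\sqrt{N^{-1}\sum_n(m^{(n)})^2}}$$

*with root mean squared error at most $C\rho_N$.*

The first target is the one that Anonymous (2027, Appendix A.2) shows to be unidentifiable from signs. The second is that paper's full-value reference. Some lower-tail condition is necessary for these guarantees.

**Proposition 2 (Upper-tail control is insufficient).** *Let $N$ be even. Give half the workers the value $2^i$ and the other half $-2^j$, so that every momentum has magnitude at most $\sqrt2\,r$. Every sequential protocol has*

$$\sup_{i,j\in\mathbb N}\mathbb E|\widehat u-u(\overline P)|\ge1/\sqrt2.$$

## 6 Conclusion

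One bit per worker recovers the Gaussian RMS-normalized update at rate $N^{-1/2}$, uniformly over all means and variances, while thresholds are limited to $1/\log N$. For general workers, the optimal one-round rate depends on both tails, and ExpVote attains it throughout the classes (6).

These results assume real arithmetic and shared randomness. PairVote uses two counts where AdaSignSGD uses one. ExpVote needs $(p,\alpha)$, and its constants are not optimized. The optimal one-round Gaussian constant remains between $\pi/2$ and $7\pi/4$. We ran no training experiments and claim no practical advantage at small $N$.

## A Recovery under the Gaussian Model

### A.1 Pair Agreement and Stable Inversion

**Lemma 1 (Pair identity).** *Under (1), each pair in Algorithm 1 satisfies $\mathbb E[BB']=\frac2\pi G(u^\star)$.*

*Proof.* Condition on the almost surely nonzero momenta $m,m'$, and put $\Delta=\log|m'/m|$. We use three identities:

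$$\mathbb E_U\operatorname{sgn}(t-U)=t\quad(|t|\le1),$$

$$\mathbb E_\phi[\operatorname{sgn}(\cos\phi)\cos(\phi+t)]=\tfrac2\pi\cos t,\qquad\mathbb E_\omega\cos(\omega\Delta)=\operatorname{sech}\Delta.$$

The last is the characteristic function of the hyperbolic-secant law. Together they give

$$\mathbb E[BB'\mid m,m']=\frac2\pi\operatorname{sgn}(mm')\operatorname{sech}\Delta=\frac2\pi\cdot\frac{2mm'}{m^2+m'^2}.$$

By scale invariance, take $m,m'\sim\mathcal N(z,1)$. Completing the square gives

$$\mathbb E[me^{-tm^2}]=z(1+2t)^{-3/2}e^{-t\lambda/(1+2t)}.$$

Write $(m^2+m'^2)^{-1}=\int_0^\infty e^{-t(m^2+m'^2)}dt$. Fubini's theorem applies because $2|mm'|\le m^2+m'^2$. Substituting $v=2t/(1+2t)$, we obtain

$$\mathbb E\frac{2mm'}{m^2+m'^2}=2\lambda\int_0^\infty\frac{e^{-2t\lambda/(1+2t)}}{(1+2t)^3}\,dt=\lambda\int_0^1(1-v)e^{-\lambda v}dv=G(u^\star).\qquad\square$$

Write $u_j=a(\sqrt j)$ for the positive point at which $\lambda=j$. Derivatives of $s,G,H$ are taken with respect to $u$.

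**Lemma 2 (Stable inversion).** *We have*

$$0\le G\le1-e^{-\lambda/2}\le s^2\le1-e^{-\lambda}.\tag{8}$$

*Moreover, $s'\ge\sqrt{2/\pi}$ on $[-u_5,u_5]$, $G'\ge2$ on $[u_3,1)$, and $H'\ge\sqrt{2/\pi}$ on $(-1,1)$.*

*Proof.* Since $G=1-\int_0^1e^{-\lambda v}dv$, it is nonnegative, and Jensen's inequality gives $G\le1-e^{-\lambda/2}$. The number $s^2$ is the standard planar Gaussian measure of $[-|z|,|z|]^2$. The inscribed and circumscribed discs give the last two inequalities in (8).

Direct differentiation gives, for $u>0$,

$$s'=\sqrt{2/\pi}\,(1+\lambda)^{3/2}e^{-\lambda/2},\qquad G'=2(1+1/\lambda)^{3/2}\big(1-(1+\lambda)e^{-\lambda}\big)\ge0.$$

The concave function $3\log(1+\lambda)-\lambda$ is nonnegative at $0$ and $5$, which proves the bound on $s'$. For $\lambda\ge3$, we have $e^\lambda\ge(1+\lambda)^2$. Hence $1-(1+\lambda)e^{-\lambda}\ge\lambda/(1+\lambda)$, and $G'\ge2$.

Finally, $H$ is odd and $H'=s'(1+G/2)+sG'/2$. On $[0,u_5]$, this is at least $s'$. On $[u_5,1)$, it is at least $s\ge\sqrt{1-e^{-5/2}}>\sqrt{2/\pi}$. $\square$

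### A.2 Proof of Theorem 1

**One round.** Evaluate $s$ and $G$ at $u^\star$. Put $y=s^2$, $\widehat v=1+\frac\pi4\widehat g$, and $v=1+G/2$. Lemma 1 gives $\mathbb E\widehat v=v$, and (8) gives $v\le1+y/2$. The variables $\widehat s$ and $\widehat v$ are independent, with

$$\operatorname{Var}\widehat s=\frac{2(1-y)}N,\qquad\mathbb E\widehat s^{\,2}\le\frac{1+y}2,\qquad\operatorname{Var}\widehat v\le\frac{\pi^2}{4N}.$$

The middle inequality uses $N\ge4$. The two terms in $\widehat s\widehat v-sv=v(\widehat s-s)+\widehat s(\widehat v-v)$ are orthogonal, so

$$\begin{aligned}N\,\mathbb E\big(\widehat s\widehat v-H(u^\star)\big)^2&\le2(1+y/2)^2(1-y)+\frac{\pi^2}8(1+y)\\&\le2-\frac32y^2+\frac{\pi^2}8(1+y)\\&\le2+\frac{\pi^2}8+\frac{\pi^4}{384}<\frac72.\end{aligned}$$

Clipping cannot increase this error, and $H^{-1}$ is $\sqrt{\pi/2}$-Lipschitz. This proves (a).

**One feedback bit.** Let $\lceil\sqrt N\rceil$ workers send signs, with average $\widehat s_0$. Let $n$ be the number of remaining workers. Broadcast whether $|\widehat s_0|\le s(u_4)$.

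- If so, the remaining workers send signs, with average $\widehat s$. Output $s^{-1}(\operatorname{clip}(\widehat s,-s(u_5),s(u_5)))$.
- Otherwise, they form $\lfloor n/2\rfloor$ pairs as in Algorithm 1. Output $\operatorname{sgn}(\widehat s_0)\,G^{-1}(\operatorname{clip}(\frac\pi2\widehat g,G(u_3),1))$, using the positive inverse.

By Hoeffding's inequality, the event

$$|\widehat s_0-s(u^\star)|<\min\{s(u_5)-s(u_4),\ s(u_4)-s(u_3)\}$$

fails with probability at most $2e^{-c\sqrt N}$, for an absolute constant $c>0$. On this event, the first branch implies $|u^\star|\le u_5$. The second implies $|u^\star|\ge u_3$ and selects the correct sign.

Lemma 2 bounds the conditional mean squared errors in the two branches by $\pi/(2n)$ and $\pi^2/(16\lfloor n/2\rfloor)$. Since $\pi^2/8<\pi/2$ and the squared error never exceeds four, the risk is at most $(\pi/2+o(1))/N$, uniformly in $(\mu,\sigma)$.

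**Lower bound.** Set $\sigma=1$, $\mu=z$, and condition on $\Omega$. For a binary function $f$, let $q(z)=\mathbb Ef(z+\xi)$ with $\xi\sim\mathcal N(0,1)$. If $f$ is almost everywhere constant, its bit carries no information. Otherwise put $t=\Phi^{-1}(q(z))$.

Among sets of given Gaussian measure, a half-line maximizes the absolute value of the integral of $\xi$. Thus $|q'(z)|=|\mathbb E\xi f(z+\xi)|\le\varphi(t)$. By the last inequality in (8), the bit has Fisher information

$$\frac{q'(z)^2}{q(z)(1-q(z))}\le4\varphi(t)^2e^{t^2}=\frac2\pi.$$

The chain rule bounds the information $I(z)$ of a sequential transcript by $2N/\pi$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared risk for $a(z)$ below by $(\mathbb Ea'(z))^2/(\mathbb EI(z)+I_0)$. Here $I_0$ is the Fisher information of an absolutely continuous prior density that vanishes at its endpoints. Use the density $\delta^{-1}\cos^2(\pi z/(2\delta))$ on $[-\delta,\delta]$, for which $I_0=\pi^2/\delta^2$. The Bayes risk is at least

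$$\frac{(1+\delta^2)^{-3}}{2N/\pi+\pi^2/\delta^2}.$$

Average over $\Omega$ and take $\delta=N^{-1/4}$. $\square$

### A.3 Proof of Proposition 1

Put $\Lambda=\log N$ and $\Psi(x)=1-a(\Phi^{-1}(1-x))$. The function $\Psi$ is increasing. Since $1-a(z)\sim1/(2z^2)$ as $z\to\infty$, the Gaussian tail asymptotic gives

$$\Psi(x)\sim\frac1{4\log(1/x)}\qquad(x\downarrow0).\tag{9}$$

**Lower bound.** Fix $\Omega$. There are finitely many histories, and hence finitely many interval endpoints. Whenever all momenta exceed all finite endpoints, the output equals a fixed value $Y(\Omega)$. If $\mu=z\sigma$ and $\sigma\to\infty$, the probability of this event tends to $\Phi(z)^N$. By Fatou's lemma, the worst-case risk $R$ satisfies

$$R\ge\Phi(z)^N\,\mathbb E|Y-a(z)|\qquad\text{for every }z.$$

Apply this at $z=\Phi^{-1}(1-1/(N\Lambda))$ and as $z\to\infty$. The triangle inequality and (9) give

$$R\ge\tfrac12(1-1/\Lambda)\,\Psi\big(1/(N\Lambda)\big)=\frac{1+o(1)}{8\Lambda}.$$

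**Upper bound.** Let $X$ count the negative votes, and put $\widehat x=\operatorname{clip}(X/N,N^{-2},1-N^{-2})$. With $\epsilon_p=N^{-2}$, the AdaSignSGD estimator equals $1-\Psi(\widehat x)$ except at a tie, where the two differ by $O(N^{-2})$.

By symmetry, assume $x:=\Phi(-\mu/\sigma)\le1/2$. Then $X\sim\mathrm{Bin}(N,x)$, and we must bound $\mathbb E|\Psi(\widehat x)-\Psi(x)|$. In each case below, we discard an event of probability at most $\Lambda^{-2}$, at a cost of at most $2\Lambda^{-2}$.

*Case $x\ge\Lambda^6/N$.* Chebyshev's inequality lets us assume $|X/N-x|\le x\Lambda^{-2}$. For $z=\Phi^{-1}(1-t)$, we have $t\Psi'(t)=a'(z)(1-\Phi(z))/\varphi(z)$, which is bounded for $0<t\le3/4$. The error is therefore $O(\Lambda^{-2})$.

*Case $\Lambda^{-2}/N\le x<\Lambda^6/N$.* Markov's inequality lets us assume $X\le\Lambda^8$. By (9), $\Psi(x)=(1+o(1))/(4\Lambda)$. The same holds for $\Psi(\widehat x)$ when $X\ge1$, while $\Psi(\widehat x)=(1+o(1))/(8\Lambda)$ when $X=0$.

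*Case $x<\Lambda^{-2}/N$.* We may assume $X=0$. Then $\Psi(\widehat x)=(1+o(1))/(8\Lambda)$ and $0\le\Psi(x)\le(1+o(1))/(4\Lambda)$.

In all cases the error is at most $(1+o(1))/(8\Lambda)$, uniformly in $x$. $\square$

## B Recovery for General Workers

Throughout, $N$ is sufficiently large, and $c,C$ denote positive constants depending only on $(p,\alpha,A)$. The definitions in Section 5.2 give $2^{(2p-\tau)K}\asymp N$ and $\alpha(p-\tau)=\tau$. Summing the geometric series for $\Sigma$ yields

$$\Sigma/\sqrt N\asymp\rho_N,\qquad2^{-(p-2)K}\le C\rho_N,\qquad L_k2^{-pk}\asymp L_k^{-\alpha}\asymp2^{-\tau k}.\tag{10}$$

Also $4^K\le2^{pK}\le N$, $K\le J\le N$, and $L_K\le3N$. Thus distinct offsets used by the decoder remain distinct modulo $Q$.

### B.1 Isolating One Exponent

Define the exponent masses and their reductions modulo $Q$ by

$$w_j^\nu=\int\mathbb I[x\ne0,\ e(x)=j]\,\psi_\nu(x)\,d\overline P,\qquad\widetilde w_b^\nu=\sum_{j\equiv b}w_j^\nu.$$

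We omit the superscript when $\nu=0$. Note that $0\le w_j^\nu\le w_j$.

**Lemma 3 (Unbiased isolation).** *If $|W|\le3L_\ell$, the variables in (7) satisfy*

$$\mathbb EZ=\widetilde w^\nu_b,\qquad\frac1N\sum_n\mathbb EZ_n^2\le\frac{512}{\gamma_\ell}\Big(L_\ell\widetilde w_b+\sum_{b'\notin W\cup\{b\}}\widetilde w_{b'}\Big).$$

*Proof.* Condition on the task and level matching $(\nu,\ell)$, on a nonzero input $x$ with exponent residue $b'$, and on $U_n\le\psi_\nu(x)$. In every other case $Z_n=0$. Now $B_n=\mathbb I[b'\in T_n]$. Write $q=q_\ell$.

If $b'\in W$, then $Z_n=0$. Otherwise the last factor in (7) is independent of the other factors. Its mean is one and its second moment is $(1-q)^{-|W|}\le64$, since $(1-1/L)^{-L}\le4$ for $L\ge2$.

Consider $B_n(\mathbb I[b\in T_n]-q)/(q(1-q))$. If $b'=b$, it has mean one and second moment $L_\ell$. If $b'\ne b$, it has mean zero and second moment $1/(1-q)\le2$. The task and level match with probability $\gamma_\ell/4$. Averaging over $U_n$, $x$, and $n$ proves both claims. $\square$

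Let $r$ be the RMS of $\overline P$, and put $j_0=\lceil\log_2r\rceil$. If $e(x)\ge j_0+k$, then $|x|\ge r2^{k-1}$. If $e(x)\le j_0-k$, then $|x|\le r2^{1-k}$. Hence (6) implies, for $k\ge1$,

$$\sum_{i\ge k}w_{j_0+i}\le C2^{-pk},\qquad\sum_{|i|\ge k}w_{j_0+i}\le Ck^{-\alpha}.\tag{11}$$

**Lemma 4 (Localization modulo $Q$).** *There is a constant $D$ such that, with probability at least $1-1/N$, $\widehat b\equiv h\pmod Q$ for some integer $h$ with $|h-j_0|\le D$.*

*Proof.* We have $\sum_i4^iw_{j_0+i}\ge4^{-j_0}r^2>1/4$. By (11) and $p>2$, the terms with $i>i_0$ contribute at most $1/8$ for a constant $i_0$. Since $\sum_{i\le i_0}4^i$ is finite, $\max_jw_j\ge4\zeta$ for a constant $\zeta>0$. Choose $D$ so that $\sum_{|i|>D}w_{j_0+i}\le\zeta$.

Each $\widehat w^0_0(b)$ averages $N$ independent variables bounded in magnitude by $8\Sigma$. By Lemma 3, their average variance is at most $C\Sigma$. Bernstein's inequality and $\Sigma\le C\sqrt N$ give

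$$\Pr\Big(\max_b|\widehat w^0_0(b)-\widetilde w_b|>\zeta\Big)\le2Qe^{-cN/\Sigma}\le1/N.$$

Outside this event, $\widetilde w_{\widehat b}\ge2\zeta$. That residue class must therefore meet $[j_0-D,j_0+D]$. $\square$

### B.2 Proof of Theorem 2(a)

Fix a deterministic integer $h$ with $|h-j_0|\le D$, and decode with anchor $h\bmod Q$. The bounds (11) remain valid with $h$ in place of $j_0$. Define

$$M_1=2^{-h}\!\int x\,d\overline P=\sum_{k\in\mathbb Z}2^k(w^+_{h+k}-w^-_{h+k}),\qquad M_2=4^{-h}r^2=\sum_{k\in\mathbb Z}4^kw^{\mathrm{sq}}_{h+k}.$$

Then $M_2\asymp1$, $|M_1|\le\sqrt{M_2}$, and $u(\overline P)=M_1/\sqrt{M_2}$.

**Bias.** By Lemma 3, bias arises only from truncation and reduction modulo $Q$. The terms $k>K$ contribute at most $C2^{-(p-2)K}$, and the terms $k<-J$ contribute at most $1/N$.

If $-J\le k\le K$, $j\equiv h+k$, and $j\ne h+k$, then $|j-h|\ge Q/2$. All such exponents together have mass at most $CQ^{-\alpha}\le CN^{-2}$. Each receives weight at most $4^K\le N$. Both biases are thus at most $C\rho_N$.

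**Variance.** The same estimate gives $\widetilde w_{h+k}\le C2^{-pk}$ for $1\le k\le K$. Residues outside $\{h+i:|i|\le L_k\}$ have total mass at most $CL_k^{-\alpha}$. Lemma 3 and (10) therefore bound the average second moment of the summands of $\widehat w_k^\nu(h)$ by $C2^{-\tau k}/\gamma_k$.

For a single worker, summands with different $(\nu,k)$, $k\ge1$, are supported on disjoint events. Different workers are independent. The terms $k\ge1$ in either moment estimator consequently have total variance at most

$$\frac CN\sum_{k=1}^K\frac{16^k2^{-\tau k}}{\gamma_k}\le\frac{C\Sigma^2}N.$$

For $k\le0$, each $\widehat w_k^\nu(h)$ has variance at most $C\Sigma/N$, and the weights $2^k$ and $4^k$ are summable. Minkowski's inequality now gives

$$\mathbb E|\widehat M_i(h)-M_i|^2\le C\rho_N^2,\qquad i=1,2.$$

**The ratio.** We have

$$|\widehat u(h)-u(\overline P)|\le C\big(|\widehat M_1(h)-M_1|+|\widehat M_2(h)-M_2|\big).$$

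When $|\widehat M_2(h)-M_2|\le M_2/2$, this holds because both denominators are bounded away from zero. Otherwise it holds because the left side is at most two. Thus $\mathbb E|\widehat u(h)-u(\overline P)|^2\le C\rho_N^2$.

Finally, Lemma 4 gives

$$\mathbb E|\widehat u(\widehat b)-u(\overline P)|^2\le\frac4N+\sum_{|h-j_0|\le D}\mathbb E|\widehat u(h)-u(\overline P)|^2\le C\rho_N^2.$$

This step needs no independence between the anchor and the moment estimates. $\square$

### B.3 Proof of Theorem 2(b)

**Two nearby laws.** For a small constant $\epsilon>0$, let $P^0$ put mass $\epsilon2^{-pk}$ at $2^k$ and mass $\epsilon k^{-\alpha-1}$ at $2^{-k}$, for every $k\ge1$. The remaining mass is at $1$.

Let $\delta=\delta_0/\sqrt N$, where $0<\delta_0\le\epsilon$ will be chosen later. For $\theta\in[0,1]$, obtain $P^\theta$ by moving mass $\theta\delta2^{-\tau k/2}$ from $1$ to $2^k$, for each $1\le k\le K$. Since $2^{(p-\tau/2)K}\le\sqrt N$, the mass moved to $2^k$ is at most $\epsilon2^{-pk}$. The mass at $1$ and the first two moments $M_1(\theta),M_2(\theta)$ are therefore $1+O(\epsilon)$, uniformly in $N$ and $\theta$.

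Choose $\epsilon$ so that the mass at $1$ is at least $1/2$ and the RMS satisfies $2^{-1/p}\le r\le3/2$. We check (6) for $t\ge1$.

- If $rt\le1$, then $At^{-p}\ge2r^p\ge1$, so the upper-tail condition holds.
- If $rt>1$, the upper-tail mass is $O(\epsilon t^{-p})$.
- The inequality $2^{-k}\le r2^{-t}$ forces $k\ge t/3$, so the lower-tail mass is $O(\epsilon t^{-\alpha})$.

For small enough $\epsilon$, every rescaling of $P^\theta$ thus belongs to $\mathcal P(p,\alpha,A)$.

Using $2^k-1\le(4^k-1)/3$, and decreasing $\epsilon$ if necessary, we also obtain

$$\frac d{d\theta}\log u(P^\theta)=\delta\sum_{k=1}^K2^{-\tau k/2}\Big(\frac{2^k-1}{M_1(\theta)}-\frac{4^k-1}{2M_2(\theta)}\Big)\le-\frac{\delta(\Sigma-1)}{10}.$$

Since $u(P^\theta)\ge1/2$ for small $\epsilon$, and $K\ge1$, it follows that

$$u(P^0)-u(P^1)\ge c\,\delta_0\rho_N.\tag{12}$$

Fix $\epsilon$ from now on. The next lemma shows that no binary message distinguishes these laws well at most scales.

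**Lemma 5 (Run-length bound).** *Let $f:\mathbb Z\to\{0,1\}$. Let $\chi_h^2$ be the chi-squared divergence of the law of $f(h+\log_2X)$ under $X\sim P^1$ from its law under $X\sim P^0$. Then*

$$\frac1N\sum_{h=1}^N\chi_h^2\le C\delta^2,$$

*where $C$ does not depend on $f$ or $\delta_0$.*

*Proof.* Call a maximal interval of integers on which $f$ is constant a *run*. Suppose $h$ lies in a run of length $R\in\mathbb N\cup\{\infty\}$. Let $k$ be the least positive integer with $f(h+k)\ne f(h)$. If there is no such $k\le K$, then $\chi_h^2=0$.

Otherwise, let $d_h\le1/2$ be the probability under $P^0$ that the bit differs from $f(h)$. The atom at $2^k$ gives $d_h\ge\epsilon2^{-pk}$. If $R$ is finite, the integer immediately before the run is within distance $R$ of $h$, so also $d_h\ge\epsilon R^{-\alpha-1}$.

Under $P^1$, this probability increases by $\Delta_h\le\delta\sum_{i\ge k}2^{-\tau i/2}\le C\delta2^{-\tau k/2}$. Hence

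$$\chi_h^2=\frac{\Delta_h^2}{d_h(1-d_h)}\le C\delta^2\,2^{-\tau k}\min\{2^{pk},R^{\alpha+1}\}.$$

Distinct points of one run have distinct values of $k$. For finite $R$, split the sum over $k$ where $2^{pk}$ crosses $R^{\alpha+1}$. Both parts are geometric, so the run contributes at most

$$C\delta^2R^{(\alpha+1)(p-\tau)/p}=C\delta^2R.$$

Every run, finite or infinite, also contributes at most $C\delta^2\sum_{k=1}^K2^{(p-\tau)k}\le C\delta^2N$.

Runs contained in $\{1,\dots,N\}$ have total length at most $N$, and at most two other runs meet that set. Summing their contributions proves the lemma. $\square$

**Completion of the lower bound.** Fix a one-round protocol. Given $\Omega$, worker $n$ defines a function $f_n(j)$ through its bit on input $2^j$. For $\theta\in\{0,1\}$, let $\mathbb P_{\theta,h}$ be the joint law of $\Omega$ and the transcript when the inputs are i.i.d. copies of $2^hX$, with $X\sim P^\theta$.

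The bits are independent given $\Omega$, and $\mathrm{KL}\le\chi^2$. Applying Lemma 5 to each $f_n$ and averaging over $\Omega$ gives

$$\frac1N\sum_{h=1}^N\mathrm{KL}(\mathbb P_{1,h}\,\|\,\mathbb P_{0,h})\le CN\delta^2=C\delta_0^2.$$

Choose the constant $\delta_0$ so that this is at most $1/2$. By Pinsker's inequality, some $h$ has $\mathrm{TV}(\mathbb P_{0,h},\mathbb P_{1,h})\le1/2$.

Rescaling does not change the target. Integrating the triangle inequality against the common part of these two laws, and using (12), gives

$$\max_{\theta\in\{0,1\}}\mathbb E_{\theta,h}|\widehat u-u(P^\theta)|\ge\tfrac14\big(u(P^0)-u(P^1)\big)\ge c\rho_N.\qquad\square$$

### B.4 Consequences and Necessity of a Lower-Tail Condition

*Proof of Corollary 1.* Let $X\sim\mathcal N(\mu,\sigma^2)$ with $\mu^2+\sigma^2=1$. Its eighth moment is bounded by an absolute constant. Its density on $[-\frac14,\frac14]$ is at most one. Indeed, if $\sigma\ge1/2$, the density is at most $2\varphi(0)$. If $\sigma<1/2$, then $|\mu|>3/4$, and the density on that interval is at most $\sigma^{-1}\varphi(1/(2\sigma))\le2\varphi(1)$.

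Consequently $\Pr(|X|\le t)\le4t$ for all $t>0$. Each worker's RMS is within a factor $\sqrt\Gamma$ of the pooled RMS, so $\overline P\in\mathcal P(8,2,A_\Gamma)$ for some $A_\Gamma$. Here $\tau=16/3>4$, and Theorem 2(a) proves (a).

For (b), condition on the momenta and apply Theorem 2(a) with each $P_n$ a point mass. $\square$

*Proof of Proposition 2.* This is the greater-than problem on an unbounded domain, and we use the double-limit argument associated with Grothendieck (1952). We may assume $|\widehat u|\le1$.

Given $\Omega$, a transcript $t\in\{0,1\}^N$ occurs exactly when each worker's bit is consistent with $t$. Its indicator therefore factors as $F_i(\Omega,t)F'_j(\Omega,t)$, with one factor for each half of the workers. Hence

$$\mathbb E_{i,j}\widehat u=\langle\widehat uF_i,F'_j\rangle$$

in the $L^2$ space of the law of $\Omega$ times counting measure on $\{0,1\}^N$.

Both sequences are bounded in this Hilbert space, so they have weakly convergent subsequences. Along those subsequences, the two iterated limits of $\mathbb E_{i,j}\widehat u$ coincide. The target is $(2^i-2^j)/\sqrt{2(4^i+4^j)}$, whose iterated limits are $1/\sqrt2$ and $-1/\sqrt2$. One of these is at distance at least $1/\sqrt2$ from the common limit. Jensen's inequality completes the proof. $\square$
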